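\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}Q.E.D.\medskip}
\newcommand{\pf}[1]{\noindent\underline{\it Proof of #1:}\ }
\newcommand{\sts}{\hat\theta_{STS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits on Two-Stage Estimation in One-Parameter\\ Nonlinear Mixed Effects Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many individuals, $N$, the standard two-stage estimator can average, with $n$ observations on each, before its centered normal limit fails. The model is smooth and regular, with one random parameter lying inside a compact interval, and the observations are allocated in fixed proportions to $d$ design points. Every nonlinear model then has an index $k\le d$ such that the limit holds for all error laws with $k+1$ moments and all random-effect laws if and only if $N=o(n^{2k})$. Each value $k=1,\dots,d$ occurs. Hence no nonlinear model reaches $N\asymp n^{2d}$ in the distribution-free sense, and some allow every $N=o(n^{2d})$. For normal errors we find the leading bias of every such model that is not a helix, and show that the bias of a helix is exponentially small. For smooth nonlinear models that are monotone in the parameter over the whole line, the distribution-free barrier is $N\asymp n^4$ under any convergent design on a compact space.
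\end{abstract}

\section{Introduction}

In population pharmacokinetics and other repeated measures studies, a nonlinear regression model is fitted to each of $N$ individuals, and interest lies in the population mean $\theta_0$ of the individual parameters. The standard two-stage (STS) estimator is the average of the $N$ least squares estimates; see Davidian and Giltinan (1995). It is simple to compute, and its use does not require a model for the distribution of the errors or of the random effects.

Boukai and Zhang (2019) studied this estimator and a randomly weighted, or {\it recycled}, version of it, with only moment conditions on the two random components. Their normal limit for the STS estimator is stated for a scalar parameter. When the information per individual grows like the number $n$ of observations, it requires $N=O(n)$. Their simulations show the coverage of the resulting intervals falling as $N$ grows with $n$ fixed. We ask how far their growth condition can be relaxed.

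Averaging does not reduce the bias of the individual estimates. Box (1971) computed the term of order $1/n$ in this bias, and Rilstone, Srivastava and Ullah (1996) treated a general class of estimators. When that term is present, the critical ratio is $N/n^2$, as explained by Fern\'andez-Val and Lee (2013, Section 2). Related results for fixed effects panels and for distributed estimation are in Hahn and Newey (2004), Zhang, Duchi and Wainwright (2013), and Rosenblatt and Nadler (2016).

This first-order theory does not answer the question. Box's term vanishes when the information does not depend on the parameter (see Hougaard (1982)), and Assumption A(3) of Boukai and Zhang (2019) asks for just that, asymptotically and locally. One must therefore know how many further terms of the bias can vanish, for all error distributions at once, in a model that is not linear. We know of no earlier answer.

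In this paper we give the answer for smooth, regular one-parameter models with $d$ design points used in fixed proportions. At most $d-1$ terms can vanish, and this number is attained. The best distribution-free range of any nonlinear model is thus exactly $N=o(n^{2d})$. The extremal models satisfy Assumptions A and B of Boukai and Zhang (2019) when $d\ge2$.

The lower bound has two steps. Normal errors already give a bias of order at least $n^{-d}$, unless the expectation curve is a helix. A helix has exponentially small bias under normal errors, but we show that one of the error cumulants of order at most $d+1$ always enters its bias, unless it is a straight line. This second step rests on a positivity property of an inverse power series. We also prove a sharp barrier, $N\asymp n^4$, for globally monotone models under general convergent designs.

Three classical ideas are used. The normal approximation (\ref{paz}) below is a one-parameter, distribution function form of the approximation of P\'azman (1984). Expansions for smooth functions of a sample mean under moment conditions go back at least to G\"otze and Hipp (1978). Helices are the screw lines of von Neumann and Schoenberg (1941). We prove the versions that we need. Our bounds concern the uncorrected STS estimator. Estimators designed to remove the bias, such as that of Beyhum, Dhaene, Pakel and Weidner (2026) for panels with finitely many outcomes, are a separate subject.

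Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 illustrates them, and Section 6 contains the proofs.

\section{The Hierarchical (Population) Model}

We observe
\[
y_{ij}=f(x_j,\theta_i)+\epsilon_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,N,
\]
where $f$ is known and $\theta_i$ is a scalar. Throughout, $\Theta$ is a compact interval. The $\theta_i$ are i.i.d.\ with a law $G$ whose support lies in the interior of $\Theta$, with mean $\theta_0$ and variance $\lambda^2>0$. The errors are i.i.d.\ and independent of the $\theta_i$. Their law $F$ has mean zero, variance $\sigma^2\in(0,\infty)$, and cumulants $\kappa_2=\sigma^2,\kappa_3,\dots$, as far as these exist. Primes denote derivatives in $\theta$, and $N=N_n\to\infty$ as $n\to\infty$.

\medskip
\noindent{\bf\underline{Assumption D:}} There are $d$ distinct design points $x^{(1)},\dots,x^{(d)}$, and $x^{(\ell)}$ is used $nq_\ell$ times. The proportions $q_\ell>0$ are fixed and rational, and $n$ runs through values for which every $nq_\ell$ is an integer.
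\medskip

Write $f_\ell(\theta)=f(x^{(\ell)},\theta)$, and let $\gamma=(f_1,\dots,f_d)$ be the expectation curve. We give $\R^d$ the inner product $\ip{u}{v}=\sum_\ell q_\ell u_\ell v_\ell$, with norm $\|\cdot\|$.

\medskip
\noindent{\bf\underline{Assumption R:}} The curve $\gamma$ is infinitely differentiable in a neighborhood of $\Theta$. On $\Theta$ it is one-to-one and $\gamma'\ne0$.
\medskip

The model is {\it linear} if $\gamma''\equiv0$ on $\Theta$, and {\it nonlinear} otherwise. Put
\[
I_m(\theta):=\|\gamma^{(m)}(\theta)\|^2,\qquad m=1,2,\dots
\]
Thus $I_1/\sigma^2$ is the information per observation under normal errors. We call $\gamma$ a {\it helix} if every $I_m$ is constant on $\Theta$. Lines and circles, traversed at constant speed, are helices.

\section{The Two-Stage Estimation Procedure}

\begin{itemize}
\item[]{\bf Stage I:} For each $i$, let $\hat\theta_{ni}$ minimize $\sum_j(y_{ij}-f(x_j,t))^2$ over $t\in\Theta$. Ties are broken by a measurable rule that is the same for all individuals.
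\item[]{\bf Stage II:} Set $\sts:=N^{-1}\sum_i\hat\theta_{ni}$ and $\hat\lambda^2:=(N-1)^{-1}\sum_i(\hat\theta_{ni}-\sts)^2$.
\end{itemize}

We use the global minimizer over $\Theta$, whereas Boukai and Zhang (2019) use a suitable root of the normal equation. The conclusion of their Theorem 2, whose range we seek, is
\begin{equation}\label{clt}
{\cal R}_N:=\frac{\sqrt N}{\lambda}(\sts-\theta_0)\Rightarrow{\cal N}(0,1).
\end{equation}
It justifies the interval $\sts\pm1.96\,\hat\lambda/\sqrt N$. We write
\[
\Delta_i:=\hat\theta_{ni}-\theta_i,\qquad \beta_n(\theta):=E(\Delta_1\mid\theta_1=\theta),\qquad \bar\beta_n:=\int\beta_n\,dG=E\sts-\theta_0 .
\]

The recycled estimator is $\sts^*=N^{-1}\sum_iu_i\hat\theta^*_{ni}$. Here $\hat\theta_{ni}^*$ minimizes a randomly weighted sum of squares, and the $u_i$ are random weights with mean one and variance $\tau_N^2$. The conditional law of
\[
{\cal R}_N^*:=\frac{\sqrt N}{\lambda\tau_N}(\sts^*-\sts)
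\]
serves as an estimate of the law of ${\cal R}_N$.

\section{Range of Validity of the STS Estimation Procedure}

Our main result attaches an integer to each nonlinear model and bounds it by the number of design points.

\begin{thm}\label{main}
Suppose that Assumptions D and R hold and that the model is nonlinear. There is an integer $k$, the {\rm index} of the model, such that
\[
1\le k\le d
\]
and the following statements hold.
\begin{enumerate}
\item[(a)] If $E|\epsilon_{11}|^{k+1}<\infty$, then for every $G$ the limit $\beta:=\lim n^k\bar\beta_n$ exists and is finite, and (\ref{clt}) holds whenever $N=o(n^{2k})$.
\item[(b)] There are laws $F$ and $G$, both with bounded support, for which $\beta\ne0$. For such a pair, (\ref{clt}) holds only if $N=o(n^{2k})$. If $N/n^{2k}\to c<\infty$, then ${\cal R}_N\Rightarrow{\cal N}(\beta\sqrt c/\lambda,1)$. If $N/n^{2k}\to\infty$, the coverage of $\sts\pm1.96\,\hat\lambda/\sqrt N$ tends to zero.
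\end{enumerate}
\end{thm}

Equivalently, a model whose bias is $o(n^{-d})$ for all bounded error laws and all $G$ must be linear. The next theorem shows that the bound cannot be improved for any design.

\begin{thm}\label{sharp}
For every design as in Assumption D and every $k\in\{1,\dots,d\}$, there is a real-analytic nonlinear model on $\Theta=[-1,1]$ that satisfies Assumption R and has index $k$. For $k\ge2$ it can be taken with $I_1$ constant. If $d\ge2$ and $q_\ell\equiv1/d$, a model of index $d$ is
\begin{equation}\label{szego}
f_\ell(\theta)={\rm Re}\,\frac{e^{\ii\theta}}{\zeta_\ell},\qquad\text{where }\zeta_1,\dots,\zeta_d\text{ are the zeros of }\sum_{m=0}^d\frac{\zeta^m}{m!}.
\end{equation}
\end{thm}

When $I_1$ is constant, the normalizing constant of Boukai and Zhang (2019) is $a_n^2=n\sigma^2I_1$. Their Assumptions A and B then hold for these models as soon as the errors have four moments. For normal errors the range can be read directly from the functions $I_m$.

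\begin{thm}\label{normal}
Suppose that Assumptions D and R hold and that the errors are normal.
\begin{enumerate}
\item[(a)] If $\gamma$ is not a helix, let $m$ be the least integer for which $I_m$ is not constant. Then $m\le d$ and, uniformly on compact subsets of the interior of $\Theta$,
\[
\beta_n(\theta)=C_m\,\frac{I_m'(\theta)}{I_1(\theta)^{m+1}}\Big(\frac{\sigma^2}{n}\Big)^m+o(n^{-m}),
\]
where $C_1=-1/4$ and $C_m=(-1)^m(2m+1)/(2^{m+1}m!)$ for $m\ge2$. The limit (\ref{clt}) holds for every $G$ if and only if $N=o(n^{2m})$.
\item[(b)] If $\gamma$ is a helix, then for every $G$ there is $c>0$ with $\bar\beta_n=O(e^{-cn})$. Hence (\ref{clt}) holds whenever $\log N=o(n)$.
\end{enumerate}
\end{thm}

The case $m=1$ is Box's formula. Part (b) shows that Theorem \ref{main} is a consequence of leaving the error law unspecified: with normal errors alone there is no polynomial barrier.

Additional design points raise the barrier of Theorem \ref{main}. For monotone models they cannot raise it beyond $n^4$. In the next result the following assumption replaces Assumptions D and R.

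\medskip
\noindent{\bf\underline{Assumption M:}}
\begin{enumerate}
\item The design points, which may depend on $n$, lie in a compact metric space ${\cal X}$. Their empirical measures $\xi_n$ converge weakly to a measure $\xi$.
\item The function $f$ and all its derivatives in $\theta$ are jointly continuous on ${\cal X}\times\R$.
\item $f'(x,\theta)\ge0$ everywhere, and $\int f'(x,\theta)^2\,d\xi(x)>0$ for all $\theta\in\R$.
\end{enumerate}

\begin{thm}\label{mono}
Suppose that Assumption M holds and that $f(x,\cdot)$ is not affine for some $x$ in the support of $\xi$. Then there are an interval $\Theta$ and two-point laws $F$ and $G$ with $\limsup n^2|\bar\beta_n|>0$. For these, (\ref{clt}) fails whenever $\liminf N/n^4>0$.

The exponent is sharp. Let $f(x,\theta)=\theta+\sin(\theta+x)$, with equal proportions at $x=0,2\pi/3,4\pi/3$. Then (\ref{clt}) holds for every $\Theta$, every $G$, every $F$ with three moments, and every $N=o(n^4)$.
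\end{thm}

Boukai and Zhang (2019) justify recycling by showing that ${\cal R}_N^*$ is also asymptotically standard normal. That justification has the same limits.

\begin{cor}\label{rec}
Under the conditions of Theorem \ref{main}, suppose that the conditional law of ${\cal R}_N^*$ converges in probability to ${\cal N}(0,1)$. Then
\[
\sup_t|P^*({\cal R}_N^*\le t)-P({\cal R}_N\le t)|\to0\quad\text{in probability}
\]
if and only if (\ref{clt}) holds. For the laws of Theorem \ref{main}(b), this happens if and only if $N=o(n^{2k})$. The hypothesis on ${\cal R}_N^*$ is satisfied for every $N\to\infty$ when only Stage II is recycled, with multinomial weights.
\end{cor}

The corollary makes no claim about schemes in which the law of ${\cal R}_N^*$ drifts so as to imitate the bias.

\section{Illustrations}

\subsection{Illustrating the Index}

Table \ref{tab} lists four models. Its entries follow from the results of Section 6; no simulation is involved.

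\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline\hline
Model & Design & Normal errors & All errors\\
\hline
$A\exp(-e^\theta x)+Be^{-bx}$ & any $d$ positive times & $N=o(n^2)$ & $N=o(n^2)$\\
$\theta+\sin(\theta+x)$ & $2\pi\ell/3$, balanced & $\log N=o(n)$ & $N=o(n^4)$\\
$\cos(\theta+x)$ & $2\pi\ell/d$, balanced, $d\ge3$ & $\log N=o(n)$ & $N=o(n^{2d-2})$\\
Model (\ref{szego}) & balanced, $d\ge2$ & $\log N=o(n)$ & $N=o(n^{2d})$\\
\hline\hline
\end{tabular}
\caption{Ranges in which (\ref{clt}) holds for every $G$, with $\Theta=[-1,1]$. The polynomial ranges are necessary and sufficient, and the logarithmic ones are sufficient. ``All errors'' means all laws with the moments required in Theorem \ref{main}(a).}\label{tab}
\end{table}

The first row is the two-compartment model simulated by Boukai and Zhang (2019), with one unknown log-rate and $A\neq0$, here at fixed sampling times. Its $I_1$ is positive and analytic and tends to zero as $\theta\to-\infty$. So $I_1$ is constant on no interval, and the index is one. The other three curves are helices. The second has index two by the proof of Theorem \ref{mono}, and the last two are covered by Lemma \ref{circle}.

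\subsection{Illustrating the Restriction to One Parameter}

The bound of Theorem \ref{main} does not extend to two parameters. Take two design points, with $f_1=\theta_1$ and $f_2=\theta_2/\theta_1$ on the square $[1,2]^2$. Let $\bar y_1,\bar y_2$ be an individual's means at these points. The least squares estimate is $(\bar y_1,\bar y_1\bar y_2)$ whenever this point lies in the square. This statistic is unbiased, because the two means are independent given the parameter. For bounded errors and interior parameters it leaves the square with exponentially small probability. Hence this nonlinear model has exponentially small bias for every bounded error law.

\section{Technical Details and Proofs}

\subsection{Technical Details and Proofs -- the Expansion of the Bias}

\begin{lemma}\label{reduce}
If $E\Delta_1^2\to0$, then ${\cal R}_N-\sqrt N\bar\beta_n/\lambda\Rightarrow{\cal N}(0,1)$ and $\hat\lambda\to\lambda$ in probability. In particular, (\ref{clt}) holds if and only if $\sqrt N\bar\beta_n\to0$.
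\end{lemma}

\pf{Lemma \ref{reduce}} We have
\[
\lambda{\cal R}_N-\sqrt N\bar\beta_n=N^{-1/2}\sum_i(\theta_i-\theta_0)+N^{-1/2}\sum_i(\Delta_i-\bar\beta_n).
\]
The first term obeys the central limit theorem, and the second has mean zero and variance at most $E\Delta_1^2$. Also, $\hat\lambda$ differs from the sample standard deviation of the $\theta_i$ by at most $\{\sum_i\Delta_i^2/(N-1)\}^{1/2}$, which tends to zero in probability.
\qed

Assumptions D and R are in force until Section 6.4. Consider one individual with parameter $\theta$, and drop the subscript $i$. Let $\bar\epsilon\in\R^d$ be the vector of mean errors at the design points. Up to an additive term free of $t$, the sum of squares is $n\|\gamma(\theta)+\bar\epsilon-\gamma(t)\|^2$. Define
\[
\psi_\theta(h):=\ip{\gamma(\theta+h)-\gamma(\theta)}{\gamma'(\theta+h)} .
\]
Let $K$ be any compact subset of the interior of $\Theta$.

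\begin{lemma}\label{local}
For each sufficiently small $\eta>0$ there is $\delta>0$ with the following property. For $\theta\in K$ and $\|z\|\le2\delta$, the function
\[
S(h):=\psi_\theta(h)-\ip{z}{\gamma'(\theta+h)}
\]
is strictly increasing on $[-\eta,\eta]$ and has a zero $H_\theta(z)\in(-\eta,\eta)$. The point $\theta+H_\theta(z)$ is the unique minimizer of $\|\gamma(\theta)+z-\gamma(t)\|$ over $t\in\Theta$. The function $H$ is infinitely differentiable in $(\theta,z)$, and $H_\theta(0)=0$.
\end{lemma}

\pf{Lemma \ref{local}} For small $\eta$ and $\delta$, the $\eta$-neighborhood of $K$ lies in the interior of $\Theta$ and
\[
S'(h)=I_1(\theta+h)+\ip{\gamma(\theta+h)-\gamma(\theta)-z}{\gamma''(\theta+h)}\ge\tfrac12\min_\Theta I_1>0 .
\]
Any minimizer $t$ satisfies $\|\gamma(t)-\gamma(\theta)\|\le2\|z\|$. Since $\gamma$ is one-to-one on a compact set, this forces $|t-\theta|<\eta$ once $\delta$ is small enough. Then $S(t-\theta)=0$, which gives existence and uniqueness. Smoothness follows from the implicit function theorem.
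\qed

Let $\partial_\ell=\partial/\partial z_\ell$ and $L_r:=\sum_\ell q_\ell^{1-r}\partial_\ell^r$. Define differential operators $P_0=1,P_1,P_2,\dots$ by the formal identity
\[
\exp\Big(\sum_{r\ge2}\frac{\kappa_r}{r!}\,t^{r-1}L_r\Big)=\sum_{s\ge0}t^sP_s,
\]
and put $B_s(\theta):=(P_sH_\theta)(0)$. For $s\ge1$, $B_s$ is a polynomial in $\kappa_2,\dots,\kappa_{s+1}$ whose coefficients are smooth in $\theta$ and do not depend on $K$. The only term of $P_s$ that involves $\kappa_{s+1}$ is $\kappa_{s+1}L_{s+1}/(s+1)!$. Each of its other terms has a factor $L_r$ with $2\le r\le s$.

\begin{lemma}\label{expand}
We have $E\Delta^2\to0$. If $m\ge1$ and $E|\epsilon_{11}|^{m+1}<\infty$, then, uniformly in $\theta\in K$,
\[
\beta_n(\theta)=\sum_{s=1}^mB_s(\theta)n^{-s}+o(n^{-m}).
\]
\end{lemma}

\pf{Lemma \ref{expand}} Take $K$ to contain the support of $G$. By Lemma \ref{local} and the law of large numbers, $\Delta\to0$ in probability. As $\Delta$ is bounded, the first assertion follows.

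Let $\phi$ be the characteristic function of $F$. That of $\bar\epsilon$ is $\phi_n(v)=\prod_\ell\phi(v_\ell/(nq_\ell))^{nq_\ell}$. Let $\hat P_s(v)$ be the polynomial obtained from $P_s$ on replacing $\partial_\ell$ by $\ii v_\ell$, and set
\[
D_n(v):=n^m\Big\{\phi_n(v)-\sum_{s=0}^mn^{-s}\hat P_s(v)\Big\}.
\]
The moment condition gives $\log\phi(u)=\sum_{r=2}^{m+1}\kappa_r(\ii u)^r/r!+o(|u|^{m+1})$ as $u\to0$. Hence $D_n(v)\to0$ for each fixed $v$.

We next bound $D_n$ for large $n$. Suppose that $1+|v|\le n^{1/4}$, and put $y=(1+|v|)^2/n\le n^{-1/2}$. The $r$-th term of $\log\phi_n(v)$ is $O(y^{r-1})$, and the remainder is $O(n^{-m}|v|^{m+1})$. Exponentiating gives $|D_n(v)|\le C(1+|v|)^{2m+2}$. If instead $1+|v|>n^{1/4}$, then $n^m\le(1+|v|)^{4m}$, $|\phi_n|\le1$, and $\hat P_s$ has degree at most $2m$. In both cases $|D_n(v)|\le C(1+|v|)^{6m}$.

The Fourier transform of a smooth function $\varphi$ with compact support decreases faster than any power. Fourier inversion and dominated convergence therefore give
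\begin{equation}\label{smooth}
E\varphi(\bar\epsilon)=\sum_{s=0}^mn^{-s}(P_s\varphi)(0)+o(n^{-m}).
\end{equation}
This is uniform over families with a common compact support and uniformly bounded derivatives of each order.

Let $0\le\chi\le1$ be smooth, equal to one for $\|z\|\le\delta$, and supported in $\|z\|<2\delta$. By (\ref{smooth}), $E\{1-\chi(\bar\epsilon)\}=o(n^{-m})$. By Lemma \ref{local}, $|\Delta-(\chi H_\theta)(\bar\epsilon)|\le C\{1-\chi(\bar\epsilon)\}$. Applying (\ref{smooth}) to $\varphi=\chi H_\theta$ completes the proof.
\qed

\subsection{Technical Details and Proofs -- the Normal Case}

Write $g_{ab}:=\ip{\gamma^{(a)}}{\gamma^{(b)}}$ for $a,b\ge1$. The next lemma holds for smooth curves in any Hilbert space.

\begin{lemma}\label{gram}
Suppose that $I_1,\dots,I_{m-1}$ are constant. Then $g_{ab}=0$ if $a+b$ is odd and at most $2m-1$, and $g_{ab}=(-1)^{a-l}I_l$ if $a+b=2l\le2m$. Further, for $0\le j\le m-1$,
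\[
g_{m-j,\,m+1+j}=(-1)^j\,\frac{2j+1}{2}\,I_m' .
\]
\end{lemma}

\pf{Lemma \ref{gram}} We use $g_{ab}'=g_{a+1,b}+g_{a,b+1}$ and induction on $a+b$, starting from $g_{11}=I_1$. If all $g_{ab}$ of total order $s$ are constant, those of total order $s+1$ alternate in sign. When $s+1=2l$, they are determined by $g_{ll}=I_l$. When $s+1=2l+1$, the terms $g_{l,l+1}$ and $g_{l+1,l}$ are both equal and opposite, so all of them vanish. This proves the first two statements. For the last, start from $g_{m,m+1}=I_m'/2$ and use
\[
g_{m-j-1,\,m+2+j}=g_{m-j-1,\,m+1+j}'-g_{m-j,\,m+1+j}=(-1)^{j+1}I_m'-g_{m-j,\,m+1+j}.
\]
\qed

\begin{lemma}\label{helix}
If $I_1,\dots,I_d$ are constant, then $\gamma$ is a helix. Moreover, there are a finite symmetric set $\Lambda\subset\R$ and nonzero vectors $c_\omega\in\mathbb{C}^d$, with $c_{-\omega}=\overline{c_\omega}$, such that
\begin{equation}\label{trig}
\gamma'(\theta)=\sum_{\omega\in\Lambda}c_\omega e^{\ii\omega\theta},\qquad
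\psi_\theta(h)=\psi(h):=\sum_{\omega\in\Lambda}\mu_\omega\frac{\sin\omega h}{\omega}.
\end{equation}
Here $\mu_\omega=\sum_\ell q_\ell|c_{\omega,\ell}|^2$, and the fraction is read as $h$ when $\omega=0$.
\end{lemma}

\pf{Lemma \ref{helix}} By Lemma \ref{gram} with $m=d+1$, $g_{ab}$ is constant for $a+b\le2d+1$. Let $p\le d$ be the largest integer for which the constant matrix $(g_{ab})_{a,b\le p}$ is nonsingular. At every $\theta$, the vector $\gamma^{(p+1)}$ lies in the span of $\gamma',\dots,\gamma^{(p)}$. This follows from the maximality of $p$ if $p<d$, and from the dimension if $p=d$. The coefficients solve a linear system involving only $g_{ab}$ with $a+b\le2p+1$, so they are constant.

Thus $\gamma'$ solves a linear differential equation with constant coefficients and extends to $\R$ as an exponential polynomial. By analyticity its norm is constant on $\R$. An exponential polynomial that is bounded on $\R$ is a trigonometric sum, which gives the first formula.

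Every derivative of $\gamma$ is a fixed linear combination of $\gamma',\dots,\gamma^{(p)}$. Hence all the $g_{ab}$ are constant, and $\gamma$ is a helix. Expanding in powers of $u$ shows that $\ip{\gamma'(\theta)}{\gamma'(\theta+u)}$ does not depend on $\theta$. Averaging over $\theta\in[-T,T]$ and letting $T\to\infty$ identifies it as $\sum_\omega\mu_\omega\cos\omega u$. The second formula follows from $\psi_\theta(h)=\int_0^h\ip{\gamma'(\theta+u)}{\gamma'(\theta+h)}\,du$.
\qed

\pf{Theorem \ref{normal}} All estimates below are uniform in $\theta\in K$. For normal errors, $\ip{\bar\epsilon}{v}\sim{\cal N}(0,\sigma^2\|v\|^2/n)$ and $P(\|\bar\epsilon\|>\delta)=O(e^{-cn})$. Suppose that $\|\bar\epsilon\|\le\delta$ and $|h|\le\eta$. By Lemma \ref{local}, $\Delta\le h$ if and only if $\ip{\bar\epsilon}{\gamma'(\theta+h)}\le\psi_\theta(h)$. Hence, uniformly in $|h|\le\eta$,
\begin{equation}\label{paz}
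P(\Delta\le h\mid\theta)=\Phi\big(\sqrt n\,A_\theta(h)/\sigma\big)+O(e^{-cn}),\qquad A_\theta(h):=\frac{\psi_\theta(h)}{\|\gamma'(\theta+h)\|}.
\end{equation}
Since $A_\theta(0)=0$ and $A_\theta'(0)=I_1(\theta)^{1/2}$, we may choose $\eta$ so that $A_\theta'$ is bounded away from zero on $[-\eta,\eta]$. Choose $\eta'>0$ with $[-\eta',\eta']\subset A_\theta([-\eta,\eta])$ for all $\theta\in K$, and let $V\sim{\cal N}(0,\sigma^2/n)$. Integrating (\ref{paz}) in $h$, and decreasing $c$ if necessary, gives
\begin{equation}\label{inv}
\beta_n(\theta)=E\big[A_\theta^{-1}(V)\,1\{|V|\le\eta'\}\big]+O(e^{-cn}).
\end{equation}

If $\gamma$ is a helix, then $A_\theta$ is odd by (\ref{trig}), and the expectation in (\ref{inv}) is zero. With Lemma \ref{reduce}, this proves (b).

Now suppose that $\gamma$ is not a helix. Lemma \ref{helix} gives $m\le d$. If $m=1$, then
\[
A_\theta(h)=I_1^{1/2}h+\frac{I_1'}{4I_1^{1/2}}h^2+O(h^3),\qquad A_\theta^{-1}(v)=\frac{v}{I_1^{1/2}}-\frac{I_1'}{4I_1^2}v^2+O(v^3),
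\]
and the formula follows from (\ref{inv}).

Let $m\ge2$. Dividing the responses by the constant $I_1^{1/2}$, we may assume that $I_1=1$, so that $A_\theta=\psi_\theta$. Expanding $\gamma(\theta)$ about the point $\theta+h$ gives
\[
\psi_\theta(h)=\sum_{a=1}^{2m}\frac{(-1)^{a-1}h^a}{a!}\,g_{1a}(\theta+h)+O(h^{2m+1}).
\]
By Lemma \ref{gram}, the terms with $a\le2m-2$ form an odd polynomial in $h$. Also $g_{1,2m-1}=(-1)^{m-1}I_m$ and $g_{1,2m}=(-1)^{m-1}(2m-1)I_m'/2$. Hence $\psi_\theta(h)$ equals an odd polynomial with leading term $h$, plus $\alpha h^{2m}+O(h^{2m+1})$, where
\begin{equation}\label{alpha}
\alpha=(-1)^{m-1}I_m'(\theta)\Big\{\frac1{(2m-1)!}-\frac{2m-1}{2\,(2m)!}\Big\}=(-1)^{m-1}\frac{2m+1}{2\,(2m)!}\,I_m'(\theta).
\end{equation}
Its inverse is therefore an odd polynomial in $v$, plus $-\alpha v^{2m}+O(v^{2m+1})$. Since
\[
EV^{2m}=\frac{(2m)!}{2^mm!}\Big(\frac{\sigma^2}{n}\Big)^m,
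\]
the formula in (a) follows from (\ref{inv}) when $I_1=1$. Undoing the scaling replaces $I_m'$ by $I_m'/I_1$ and $\sigma^2$ by $\sigma^2/I_1$.

Finally, let $G$ be uniform on an interior interval on which $I_m'$ does not vanish. Then $n^m\bar\beta_n$ has a nonzero limit, and Lemma \ref{reduce} gives the last assertion of (a).
\qed

\subsection{Technical Details and Proofs -- the Distribution-Free Case}

We write $[u^r]g$ for the coefficient of $u^r$ in a power series $g$. We use the Lagrange inversion formula (Stanley (1999), Section 5.4): if $\varphi$ is a power series and $h(u)=u\,\varphi(h(u))$ with $h(0)=0$, then
\begin{equation}\label{lagr}
[u^r]\,h(u)=\frac1r\,[h^{r-1}]\,\varphi(h)^r,\qquad r\ge1 .
\end{equation}
When $\varphi(0)=0$, both sides are zero. The following lemma is what prevents cancellation in the bias of a helix.

\begin{lemma}\label{pos}
Let $\nu$ be a probability measure on $[0,1]$ with finite support, and let
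\[
U(s):=e^{-s}\int\frac{\sinh\rho s}{\rho}\,d\nu(\rho),
\]
where the fraction is read as $s$ when $\rho=0$. Then the inverse series satisfies $[u^r]\,U^{-1}(u)\ge2^{r-1}/r$ for every $r\ge1$.
\end{lemma}

\pf{Lemma \ref{pos}} Put $v=(1-e^{-2s})/2$. For $\rho>0$ and $a=(1-\rho)/2\in[0,1/2)$,
\[
e^{-s}\,\frac{\sinh\rho s}{\rho}=\frac{(1-2v)^a-(1-2v)^{1-a}}{2\rho}.
\]
The constant term on the right is zero, and the coefficient of $v$ is one. For $l\ge2$, the coefficient of $v^l$ is
\[
-\frac{2^l\,a(1-a)}{2\rho\;l!}\Big\{\prod_{j=2}^{l-1}(j-a)-\prod_{j=2}^{l-1}(j-1+a)\Big\}.
\]
This is at most zero, because $j-a\ge j-1+a>0$. Letting $\rho\downarrow0$ gives the same signs for $\rho=0$.

Integrating over $\nu$, we obtain $U(s)=v-C(v)$, where $C(v)=O(v^2)$ has nonnegative coefficients. The equation $u=U(s)$ thus reads $v=u+C(v)$. By induction on the degree, its solution $v(u)=u+\cdots$ has nonnegative coefficients. Finally,
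\[
s=-\tfrac12\log(1-2v)=\sum_{r\ge1}\frac{2^{r-1}}{r}\,v^r,
\]
and $v(u)^r$ contributes $u^r$ with coefficient one.
\qed

For $c\in\mathbb{C}^d$, write $p_r(c):=\sum_\ell q_\ell c_\ell^r$.

\begin{lemma}\label{top}
Let $\gamma$ be a nonlinear helix, and let $\Omega>0$ be the largest frequency in (\ref{trig}). If $r\ge2$ and $p_r(c_\Omega)\ne0$, then $B_{r-1}$ is not identically zero as a function of $\theta$ and the cumulants.
\end{lemma}

\pf{Lemma \ref{top}} After rescaling the responses, we may assume that $\sum_\omega\mu_\omega=I_1=1$. The coefficient of $\kappa_r$ in $B_{r-1}$ is $b(\theta):=(L_rH_\theta)(0)/r!$. We show that $b\not\equiv0$.

Let $e_\ell$ be the $\ell$-th coordinate vector, and let $h_\ell(u):=H_\theta(ue_\ell/q_\ell)$. By Lemma \ref{local}, $\psi(h_\ell)=u\,f_\ell'(\theta+h_\ell)$, that is,
\[
h_\ell=u\,\varphi_\ell(h_\ell),\qquad\varphi_\ell(h):=\frac{h}{\psi(h)}\,f_\ell'(\theta+h).
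\]
The function $\varphi_\ell$ is analytic at zero, and hence so is $h_\ell$. Since $h_\ell^{(r)}(0)=q_\ell^{-r}\partial_\ell^rH_\theta(0)$, formula (\ref{lagr}) gives
\[
b(\theta)=\sum_\ell q_\ell\,[u^r]h_\ell(u)=\frac1r\,[h^{r-1}]\Big\{\Big(\frac h{\psi(h)}\Big)^rM_r(\theta+h)\Big\},\qquad M_r:=\sum_\ell q_\ell(f_\ell')^r .
\]

Now $M_r$ is a trigonometric sum. The frequency $r\Omega$ arises only when all $r$ factors have frequency $\Omega$, so its coefficient in $M_r$ is $p_r(c_\Omega)$. Hence $b$ is a trigonometric sum in which $e^{\ii r\Omega\theta}$ has coefficient
\[
p_r(c_\Omega)\cdot\frac1r\,[h^{r-1}]\Big(\frac{h\,e^{\ii\Omega h}}{\psi(h)}\Big)^r .
\]
Substitute $s=\ii\Omega h$, and let $\nu$ give mass $\mu_\omega$ to the point $|\omega|/\Omega$, for each $\omega\in\Lambda$. By (\ref{trig}), $he^{\ii\Omega h}/\psi(h)=s/U(s)$, with $U$ as in Lemma \ref{pos}. A second application of (\ref{lagr}) shows that the coefficient equals
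\[
p_r(c_\Omega)\,(\ii\Omega)^{r-1}\,[u^r]\,U^{-1}(u).
\]
It is nonzero by Lemma \ref{pos}. A trigonometric sum with a nonzero coefficient does not vanish identically on any interval.
\qed

\begin{lemma}\label{vdm}
If $c\ne0$ has at most $m$ nonzero entries, then $p_2(c),\dots,p_{m+1}(c)$ are not all zero.
\end{lemma}

\pf{Lemma \ref{vdm}} Let $z_1,\dots,z_l$, with $1\le l\le m$, be the distinct nonzero entries of $c$, and let $w_j>0$ be the total proportion attached to $z_j$. Then $p_r(c)=\sum_jw_jz_j^r$. The $l\times l$ matrix $(z_j^r)$, $2\le r\le l+1$, is a Vandermonde matrix times a nonsingular diagonal matrix. It cannot annihilate $(w_j)$.
\qed

\pf{Theorem \ref{main}} Let $k$ be the least $s\ge1$ for which $B_s$ is not identically zero as a function of $(\theta,\kappa_2,\dots,\kappa_{s+1})$. We first show that $k$ exists and that $k\le d$.

If $\gamma$ is not a helix, Theorem \ref{normal}(a) and Lemma \ref{expand} show that $B_m\not\equiv0$ for some $m\le d$. If $\gamma$ is a helix, Lemma \ref{vdm} gives $r\in\{2,\dots,d+1\}$ with $p_r(c_\Omega)\ne0$. Then $B_{r-1}\not\equiv0$ by Lemma \ref{top}. In either case $k\le d$.

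By Lemma \ref{expand} with $m=k$, we have $n^k\bar\beta_n\to\beta=\int B_k\,dG$. Part (a) now follows from Lemma \ref{reduce}.

For (b), fix an interior point $\theta_*$ at which $B_k$ is a nonzero polynomial in the cumulants. Take a centered law with positive mass at each of $k+2$ distinct points. The moments of orders $0,\dots,k+1$ are an invertible linear function of the masses. We may therefore vary the moments of orders $2,\dots,k+1$ over an open set, while keeping total mass one, mean zero and all masses positive. The map from these moments to $(\kappa_2,\dots,\kappa_{k+1})$ is a homeomorphism, so the cumulants also fill an open set.

A nonzero polynomial does not vanish on an open set. Hence some finitely supported $F$ has $B_k(\theta_*)\ne0$. If $G$ is uniform on a small interval about $\theta_*$, then $\beta\ne0$. Since $\sqrt N\bar\beta_n=(N/n^{2k})^{1/2}(\beta+o(1))$, the remaining assertions follow from Lemma \ref{reduce}.
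\qed

\begin{lemma}\label{circle}
Let $k\ge2$, and let $c\in\mathbb{C}^d$ satisfy $p_2(c)=\dots=p_k(c)=0\ne p_{k+1}(c)$. The model $f_\ell(\theta)={\rm Re}(c_\ell e^{\ii\theta})$ on $[-1,1]$ is a nonlinear helix, satisfies Assumption R, and has index $k$. With $S=\frac12\sum_\ell q_\ell|c_\ell|^2$,
\[
B_k(\theta)=\frac{(-1)^{k+1}\kappa_{k+1}}{(k+1)\,S^{k+1}}\;{\rm Im}\big\{p_{k+1}(c)\,e^{\ii(k+1)\theta}\big\}.
\]
\end{lemma}

\pf{Lemma \ref{circle}} Since $p_2(c)=0$, we have $\sum_\ell q_\ell c_\ell f_\ell(\theta)=Se^{-\ii\theta}$, and so $\ip{\gamma(\theta)}{\gamma(t)}=S\cos(t-\theta)$. Thus $\gamma$ is an arc of a circle, traversed at constant speed, and Assumption R holds. Least squares maximizes
\[
\ip{\gamma(\theta)+z}{\gamma(t)}=S\,{\rm Re}\big\{e^{\ii(t-\theta)}(1+w(z))\big\},\qquad w(z):=\frac{e^{\ii\theta}}{S}\sum_\ell q_\ell c_\ell z_\ell .
\]
Hence $H_\theta(z)=-{\rm Im}\log(1+w(z))$ near $z=0$. For any holomorphic function $g$,
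\[
L_r\,g(w(z))=p_r(c)\,(e^{\ii\theta}/S)^r\,g^{(r)}(w(z)).
\]
So $L_rH_\theta$ vanishes in a neighborhood of zero for $2\le r\le k$. The operators $L_r$ commute. Therefore $B_1=\dots=B_{k-1}=0$ and $B_k=\kappa_{k+1}(L_{k+1}H_\theta)(0)/(k+1)!$, which is the stated expression.
\qed

\pf{Theorem \ref{sharp}} For $k=1$, take $f_\ell(\theta)=e^\theta$. Its $I_1$ is not constant, so $B_1\not\equiv0$ by Theorem \ref{normal}.

For $2\le k\le d$, set $c_\ell=0$ for $\ell>k$. The conditions $p_2(c)=\dots=p_k(c)=0$ are $k-1$ homogeneous polynomial equations in $k$ complex unknowns, so they have a nonzero solution. For this solution $p_{k+1}(c)\ne0$, by Lemma \ref{vdm}, and Lemma \ref{circle} applies.

For (\ref{szego}), put $c_\ell=1/\zeta_\ell$. Then $\prod_\ell(1-c_\ell\zeta)=\sum_{m\le d}\zeta^m/m!=e^\zeta+O(\zeta^{d+1})$. Taking logarithms gives
\[
-\sum_{r\ge1}\frac{\zeta^r}{r}\sum_\ell c_\ell^r=\zeta+O(\zeta^{d+1}).
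\]
With equal proportions, $p_2(c)=\dots=p_d(c)=0$. Lemmas \ref{vdm} and \ref{circle} show that the index is $d$.
\qed

\subsection{Technical Details and Proofs -- the Monotone and Recycled Cases}

\pf{Theorem \ref{mono}} We first expand the bias to second order under Assumption M. Fix $\Theta$, an interior point $\theta$, and a bounded error law. Put
\[
Z_a(t):=\frac1n\sum_j\epsilon_jf^{(a)}(x_j,t),\qquad Z_a:=Z_a(\theta),\qquad R:=\max_{1\le a\le5}\,\sup_{t\in\Theta}|Z_a(t)| .
\]
We have $\sup_t|Z_a(t)|\le|Z_a|+\int_\Theta|Z_{a+1}(t)|\,dt$. The inequalities of Hoeffding and Minkowski then give $ER^5=O(n^{-5/2})$.

The difference quotient $J(x,t)=\int_0^1f'(x,\theta+s(t-\theta))\,ds$ is jointly continuous. By Assumption M(3), $\int J(x,t)^2d\xi(x)>0$ for every $t$. The corresponding integrals against $\xi_n$ converge uniformly in $t\in\Theta$, so for large $n$ they are bounded below by some $c>0$. Comparing the sums of squares at $\theta+\Delta$ and at $\theta$ gives $c\Delta^2\le2|\Delta|R$. Thus $|\Delta|\le CR$. In particular, Lemma \ref{reduce} applies to every two-point $G$.

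When $R$ is small, $\theta+\Delta$ is interior and solves the normal equation. By Taylor's theorem,
\begin{equation}\label{ne}
\sum_{a=1}^4\psi_a\Delta^a=Z_1+Z_2\Delta+\tfrac12Z_3\Delta^2+\tfrac16Z_4\Delta^3+O(R^5).
\end{equation}
Here the $\psi_a$ are the Taylor coefficients of $\psi_\theta$, computed in $L^2(\xi_n)$, and $\psi_1\ge c$. Solve (\ref{ne}) for the term $\psi_1\Delta$ and substitute repeatedly. Each substitution gains a factor $R$, so
\[
\Delta=T_1+T_2+T_3+T_4+O(R^5),
\]
where $T_a$ is a homogeneous polynomial of degree $a$ in $Z_1,\dots,Z_4$, with bounded coefficients. The same bound is trivial when $R$ is not small. Taking expectations,
\begin{equation}\label{second}
\beta_n(\theta)=\frac{\sigma^2}{n}\,b_1(\theta;\xi_n)+\frac{\sigma^4}{n^2}\,b_2(\theta;\xi_n)+\frac{\kappa_3}{n^2}\,b_3(\theta;\xi_n)+O(n^{-5/2}).
\end{equation}
The coefficients $b_1$, $b_2$ and $b_3$ come from $T_2$, from the pairings in $T_4$, and from $T_3$, respectively. They do not depend on $F$ or $\Theta$. They are continuous functions of finitely many integrals against $\xi_n$, so $b_a(\theta;\xi_n)\to b_a(\theta;\xi)$.

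Suppose now that $\bar\beta_n=o(n^{-2})$ for all $\Theta$ and all two-point laws $F$ and $G$. Using two different pairs of masses on the same two points, we obtain $\beta_n(\theta)=o(n^{-2})$ at each interior $\theta$. Apply (\ref{second}) to the symmetric laws on $\{\pm1\}$ and $\{\pm2\}$. This gives $nb_1(\theta;\xi_n)\to0$ and $b_2(\theta;\xi_n)\to0$. A skewed law then gives $b_3(\theta;\xi_n)\to0$. Hence $b_1$, $b_2$ and $b_3$ vanish at $\xi$, for all $\theta\in\R$.

From here on, all inner products are in $L^2(\xi)$. We have $\psi_1=I_1$, $\psi_2=\frac32g_{12}$, $T_1=Z_1/I_1$ and $T_2=(Z_2T_1-\psi_2T_1^2)/I_1$. Therefore $b_1=-I_1'/(4I_1^2)$, and $I_1$ is constant. Rescale so that $I_1=1$. By Lemma \ref{gram} and the calculation leading to (\ref{alpha}),
\[
g_{12}=0,\quad g_{23}=\tfrac12I_2',\quad g_{14}=-\tfrac32I_2',\qquad\psi_2=0,\quad\psi_3=-\tfrac16I_2,\quad\psi_4=-\tfrac5{48}I_2' .
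\]
Substitution in (\ref{ne}) gives $T_1=Z_1$, $T_2=Z_1Z_2$, and
\begin{align*}
T_3&=Z_1Z_2^2+\tfrac12Z_1^2Z_3+\tfrac16I_2Z_1^3,\\
T_4&=Z_1Z_2^3+\tfrac32Z_1^2Z_2Z_3+\tfrac16Z_1^3Z_4+\tfrac23I_2Z_1^3Z_2+\tfrac5{48}I_2'Z_1^4 .
\end{align*}
Consequently, with $M(\theta):=\int f'(x,\theta)^3d\xi(x)$,
\begin{align*}
b_2&=\tfrac32g_{23}+\tfrac12g_{14}+\tfrac5{16}I_2'=\tfrac5{16}I_2',\\
b_3&=\int\big\{f'(f'')^2+\tfrac12(f')^2f'''+\tfrac16I_2(f')^3\big\}\,d\xi=\tfrac16\,(M''+I_2M).
\end{align*}
So $I_2$ is constant and $M''+I_2M=0$ on $\R$. By Assumption M(3), $M>0$ on $\R$. If $I_2>0$, then $M$ is a sinusoid and must have a zero. Hence $I_2=0$, and by continuity $f''(x,\cdot)\equiv0$ for every $x$ in the support of $\xi$. This contradicts the hypothesis. The failure of (\ref{clt}) follows from Lemma \ref{reduce}.

The example in the theorem satisfies Assumptions D, R and M for every $\Theta$; it is one-to-one because its coordinates sum to $3\theta$. It has $I_1=3/2$ and $I_m=1/2$ for $m\ge2$, so it is a helix. Since $B_1$ is proportional to $\kappa_2$, Theorem \ref{normal}(b) gives $B_1\equiv0$. Further, $\Omega=1$ and $c_{\Omega,\ell}=e^{\ii x^{(\ell)}}/2$, so $p_3(c_\Omega)=1/8$. By Lemma \ref{top}, the index is two, and Theorem \ref{main}(a) completes the proof.
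\qed

\pf{Corollary \ref{rec}} By P\'olya's theorem, $\sup_t|P^*({\cal R}_N^*\le t)-\Phi(t)|\to0$ in probability. The first assertion follows from the triangle inequality, and the second from Theorem \ref{main}.

If only Stage II is recycled, with multinomial weights, then $\tau_N^2=1-1/N$, and $\sts^*$ is the mean of $N$ independent draws from $\hat\theta_{n1},\dots,\hat\theta_{nN}$. These values lie in $\Theta$, and their empirical variance tends in probability to $\lambda^2>0$ by Lemma \ref{reduce}. The Berry--Esseen inequality, applied conditionally on the data, gives the required limit.
\qed

\end{document}
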